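\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Stochastic Gradient Twin Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Shao, Bai, Liu and Deng introduced stochastic gradient twin support vector machines (SGTSVM). Their main theorem states that the iteration converges, and they present this as stronger than almost sure convergence. Read as a statement about every sampling sequence, the theorem is false, as three samples in the plane show. We prove it for exactly those sequences on which it is true: the iterates converge to a point if and only if the sampled functions have sub-gradients at that point whose averages tend to zero. The proof expands one square and sums the resulting inequality. It needs no boundedness lemma, matrix products or martingales. Almost sure convergence under independent sampling, and convergence of every run under sampling by epochs, follow at once. With uniform frequencies the limit is the exact twin support vector machine solution. The objective bounds of Wang et al.\ are also recovered in full, with smaller error terms.
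\end{abstract}

\end{frontmatter}

\section{Introduction}
Twin support vector machines (TWSVM) \cite{TWSVM,TBSVM} classify with two nonparallel hyperplanes, each fitted to one class and kept away from the other. To train them on large datasets, Wang et al.\ \cite{SGTSVM} proposed SGTSVM, which takes a sub-gradient step of size $1/t$ on one sample from each class. It is the twin counterpart of PEGASOS \cite{PEGASOS}. Their main result \cite[Theorem 3.1]{SGTSVM} says that the iterates converge. No condition is placed on the random selections, and the result is contrasted with the almost sure convergence of PEGASOS.

Some condition is necessary, however. On the toy dataset of Section 4, one coordinate of the iterate is a fixed multiple of the running mean of a sequence of signs, and the sampling chooses the signs. A running mean need not converge. Thus the theorem cannot be proved for all sampling sequences. The most one can do is to identify the sequences for which it holds, and to show that random sampling produces them.

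Both tasks have a short solution. We multiply the error by the iteration count and add the partial sum of the sampled sub-gradients at the intended limit. By convexity, the squared norm of this vector increases by only $o(t)$ at step $t$. The vector is therefore $o(t)$, and the error tends to zero.

This paper provides:

\noindent
(i) a necessary and sufficient condition for SGTSVM to converge along a given sampling sequence, proved without any preliminary lemma (Theorem \ref{Main});

\noindent
(ii) convergence, with the limit identified, whenever each sample has a limiting frequency, which covers independent, cyclic and reshuffled sampling together (Corollary \ref{Freq});

\noindent
(iii) the remaining conclusions on SGTSVM in \cite[Section 3.3]{SGTSVM}, for every sampling sequence (Lemma \ref{Bounded}, Theorem \ref{Regret} and Corollary \ref{Last});

\noindent
(iv) a counterexample to unconditional convergence.

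Section 2 describes the earlier proofs and the ideas we borrow. Section 3 states the iteration and analyses it. Section 4 gives the counterexample, and Section 5 concludes.

\section{Related Works}
Append a coordinate $1$ to each training sample $x\in R^n$ to get $z=(x^\top,1)^\top$, and represent the hyperplane $w^\top x+b=0$ by $u=(w^\top,b)^\top$. Let $Z_1=(z^1,\ldots,z^{m_1})$ and $Z_2=(\hat z^1,\ldots,\hat z^{m_2})$ list the positive and negative samples, and let $M$ be the largest of their Euclidean norms. We write $(a)_+=\max\{a,0\}$.

\subsection{TWSVM and PEGASOS}
Given $c_1,c_2>0$, the first hyperplane of TWSVM \cite{TWSVM,TBSVM}, in the normalization of \cite{SGTSVM}, is the minimizer $u^*$ of
\begin{equation}\label{Obj}
f(u)=\frac12\|u\|^2+\frac{c_1}{2m_1}\sum_{i=1}^{m_1}(u^\top z^i)^2+\frac{c_2}{m_2}\sum_{j=1}^{m_2}(1+u^\top\hat z^j)_+ .
\end{equation}
PEGASOS \cite{PEGASOS} minimizes a function of the same form without the middle term. Its analysis rests on the logarithmic regret bound of Hazan, Agarwal and Kale \cite{HAK}. We use their argument for Theorem \ref{Regret}, but not for convergence.

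\subsection{Convergence proofs}
The proof in \cite{SGTSVM} unrolls the iteration into sums of matrix products, bounds them, and appeals to absolute convergence. The last step is invalid, as explained in Section 4.

Correct proofs for particular sampling rules can be assembled from classical theory. For independent sampling, one bounds the second moments of the sub-gradients, takes conditional expectations, applies the supermartingale theorem of Robbins and Siegmund \cite{RS}, and identifies the limit; see \cite{Bertsekas,Weissmann}. For cyclic sampling, Nedi\'c and Bertsekas \cite{NB} use bounded sub-gradients to control the drift within a cycle, and then study a recursion between cycles. So the conclusions for these two rules are not new. The simplification here is that one deterministic inequality replaces both arguments, including the preliminary bounds.

Necessary and sufficient conditions on individual noise sequences are known for the Robbins--Monro method \cite{Clark,KH,WCK}, and Theorem \ref{Main} is of this type. Those conditions concern the noise along the trajectory. For SGTSVM this noise depends discontinuously on the iterates, so checking them is a further task. Our condition concerns one fixed point, and for the usual sampling rules it is checked by counting.

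\subsection{Rescaled and shifted iterates}
Our proof combines two known devices. Panagiotakopoulos and Tsampouka \cite{PT} multiply the PEGASOS iterate by the iteration count. They bound the resulting perceptron-like iterate by expanding its squared norm, and discuss convergence informally. Mishchenko, Khaled and Richt\'arik \cite{MKR} compare reshuffled iterates with the optimum shifted by partial sums of the gradients at the optimum. They also absorb the squared gradient difference into the descent term, which avoids assuming bounded gradients. Their argument, given for smooth functions and a constant step, is the closest to ours. With step $1/t$, using the two devices together cancels the regularization term exactly, and monotonicity then suffices to handle the hinge.

\section{SGTSVM}
We first recall the method of \cite{SGTSVM} and then prove the results.

\subsection{Linear Formation}
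A \emph{sampling sequence} is any sequence of pairs $(z_t,\hat z_t)$, $t\geq1$, with $z_t$ taken from $Z_1$ and $\hat z_t$ from $Z_2$. It defines the functions
\begin{equation}
f_t(u)=\frac12\|u\|^2+\frac{c_1}{2}(u^\top z_t)^2+c_2(1+u^\top\hat z_t)_+ .
\end{equation}
Let $\Sigma(a)$ be the set of sub-gradients of $(\cdot)_+$ at $a$, namely $\{0\}$ for $a<0$, $[0,1]$ for $a=0$, and $\{1\}$ for $a>0$. Clearly
\begin{equation}\label{Mono}
(s-\sigma)(a-a')\geq0\quad\text{for } s\in\Sigma(a),\ \sigma\in\Sigma(a').
\end{equation}
The sub-gradient set of a finite sum of real-valued convex functions is the sum of their sub-gradient sets \cite[Theorem 23.8]{Rock}. Thus $\partial f_t(u)$ consists of the vectors
\begin{equation}\label{Sub}
u+c_1(u^\top z_t)z_t+c_2\sigma\hat z_t,\qquad \sigma\in\Sigma(1+u^\top\hat z_t).
\end{equation}
From an arbitrary $u_1$, SGTSVM computes
\begin{equation}\label{Iter}
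u_{t+1}=u_t-\frac1t\nabla_t,\qquad
\nabla_t=u_t+c_1(u_t^\top z_t)z_t+c_2s_t\hat z_t,
\end{equation}
where $s_t=1$ if $1+u_t^\top\hat z_t>0$ and $s_t=0$ otherwise.

The analysis below allows $Z_1$ and $Z_2$ to be any nonempty finite lists of vectors. It therefore covers the second hyperplane, whose iteration uses $(\hat z_t,-z_t)$ in place of $(z_t,\hat z_t)$, with its own two parameters. It also covers PEGASOS without projection: take $Z_1=(0)$, and let $Z_2$ list the vectors $-yx$, where $y=\pm1$ is the label of $x$.

\subsection{Nonlinear Formation}
The kernel version replaces each sample $x$ by the vector $K(x,\tilde X)$ of its kernel values against a fixed set $\tilde X$ of training samples. This changes only the lists $Z_1$ and $Z_2$, so no separate proof is needed.

\subsection{Analysis}
We treat the convergence of $u_t$ first, and the objective values afterwards.

\begin{thm}\label{Main}
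Fix $u_1$, a sampling sequence and a vector $\bar u$. The iteration \eqref{Iter} converges to $\bar u$ if and only if there are $g_t\in\partial f_t(\bar u)$ with $(g_1+\cdots+g_t)/t\to0$.
\end{thm}

\begin{proof}
Consider any $g_t\in\partial f_t(\bar u)$, given by \eqref{Sub} with coefficients $\sigma_t$. Put
\[
\delta_t=u_t-\bar u,\qquad a_t=\delta_t^\top z_t,\qquad S_t=g_1+\cdots+g_t,\qquad Y_t=t\delta_{t+1}+S_t,
\]
with $S_0=Y_0=0$. Then $\nabla_t=g_t+\delta_t+d_t$, where $d_t=c_1a_tz_t+c_2(s_t-\sigma_t)\hat z_t$. So the update $t\delta_{t+1}=t\delta_t-\nabla_t$ reads
\begin{equation}\label{Key}
Y_t=Y_{t-1}-d_t .
\end{equation}

Suppose $S_t=o(t)$. By \eqref{Mono}, $d_t^\top\delta_t\geq c_1a_t^2$. Also $\|d_t\|\leq L\sqrt{1+a_t^2}$, where $L=(c_1+c_2)M$. Setting $r_t=2L\|S_{t-1}\|+L^2$ and squaring \eqref{Key}, we get
\begin{equation}\label{Square}
\begin{aligned}
\|Y_t\|^2-\|Y_{t-1}\|^2&=-2(t-1)d_t^\top\delta_t-2d_t^\top S_{t-1}+\|d_t\|^2\\
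&\leq-2c_1(t-1)a_t^2+r_t(1+a_t^2).
\end{aligned}
\end{equation}
Since $r_t=o(t)$, the right side is at most $r_t$ for all large $t$. Summing gives $\|Y_t\|^2=o(t^2)$, and hence $\delta_{t+1}=(Y_t-S_t)/t\to0$.

Conversely, suppose $u_t\to\bar u$. For each of the finitely many $j$ with $1+\bar u^\top\hat z^j\neq0$, the number $1+u_t^\top\hat z^j$ eventually has the same sign as its limit. Thus $s_t\in\Sigma(1+\bar u^\top\hat z_t)$ for all large $t$, and for these $t$ we may choose $\sigma_t=s_t$. Then $d_t\to0$, so $Y_t/t\to0$ by \eqref{Key}, and $S_t/t=Y_t/t-\delta_{t+1}\to0$.
\end{proof}

The condition does not involve the iterates, and it is easy to check. We say that the sampling is \emph{by epochs} if the iterations fall into consecutive blocks of a fixed length $\ell$, and in each block every sample of $Z_i$ is selected $\ell/m_i$ times ($i=1,2$). The order within each block is arbitrary.

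\begin{cor}\label{Freq}
Suppose that, for all $i$ and $j$, the fractions of the first $t$ iterations that select $z^i$ and $\hat z^j$ have limits $p_i$ and $q_j$. Then $u_t$ converges to the unique minimizer of
\begin{equation}\label{Weighted}
\frac12\|u\|^2+\frac{c_1}{2}\sum_ip_i(u^\top z^i)^2+c_2\sum_jq_j(1+u^\top\hat z^j)_+ .
\end{equation}
In particular,

\noindent
(i) if the selected pairs are independent and identically distributed, then $u_t$ converges almost surely, and the limit is $u^*$ when each class is sampled uniformly;

\noindent
(ii) if the sampling is by epochs, then $u_t\to u^*$ on every run.
\end{cor}

\begin{proof}
The function \eqref{Weighted} is continuous, strictly convex and at least $\frac12\|u\|^2$, so it has a unique minimizer $\bar u$. Zero is a sub-gradient there, which means that
\begin{equation}\label{Opt}
\bar u+c_1\sum_ip_i(\bar u^\top z^i)z^i+c_2\sum_jq_j\sigma^j\hat z^j=0
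\end{equation}
for some $\sigma^j\in\Sigma(1+\bar u^\top\hat z^j)$. Take $\sigma_t=\sigma^j$ whenever $\hat z^j$ is selected. Then $S_t/t$ is the left side of \eqref{Opt} with $p_i$ and $q_j$ replaced by the fractions at time $t$. It tends to zero, and Theorem \ref{Main} applies.

In (ii) the fractions tend to $1/m_1$ and $1/m_2$. In (i) they tend almost surely to the selection probabilities, by the law of large numbers for coin tossing. (We recall its usual proof. If $N_t$ counts the selections of a sample of probability $p$, then $\mathbb{E}\sum_k(N_{k^2}/k^2-p)^2\leq\sum_kk^{-2}<\infty$. So $N_{k^2}/k^2\to p$ almost surely, and $N_t/t\to p$ because $N_t$ is nondecreasing.)
\end{proof}

This completes the proof of convergence. We now recover the other conclusions of \cite{SGTSVM}. They are stated in terms of bounds on $u_t$ and $\nabla_t$, so we first reprove \cite[Lemma 3.1]{SGTSVM}.

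\begin{lem}\label{Bounded}
For every sampling sequence, $\|u_t\|$ is bounded. If $G_1$ is an upper bound, then $G_2=G_1+c_1M^2G_1+c_2M$ bounds the norms of $\nabla_t$ and of every sub-gradient of $f$ at $u_t$.
\end{lem}

\begin{proof}
Fix an integer $N\geq1+c_1M^2$. For $t\geq N$, the symmetric matrix $(t-1)I-c_1z_tz_t^\top$ has eigenvalues in $[0,t-1]$, so \eqref{Iter} gives
\[
t\|u_{t+1}\|\leq(t-1)\|u_t\|+c_2M .
\]
By induction, $\|u_t\|\leq\max\{\|u_1\|,\ldots,\|u_N\|,c_2M\}$. The second claim is the triangle inequality, applied to the sub-gradients of the three terms of $f_t$ or $f$.
\end{proof}

In particular $\|u_{t+1}-u_t\|\leq G_2/t$. Hence the stopping rule $\|u_{t+1}-u_t\|<tol$ of \cite{SGTSVM} is met on every run, even on one that does not converge.

\begin{thm}\label{Regret}
For every sampling sequence, every upper bound $G_2$ of $\|\nabla_t\|$, every vector $\theta$ and every $T\geq1$,
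\begin{equation}
\frac1T\sum_{t=1}^Tf_t(u_t)\leq\frac1T\sum_{t=1}^Tf_t(\theta)+\frac{G_2^2(1+\ln T)}{2T}.
\end{equation}
\end{thm}

\begin{proof}
We follow \cite{HAK}. Since $f_t-\frac12\|\cdot\|^2$ is convex,
\begin{align*}
2\big(f_t(u_t)-f_t(\theta)\big)&\leq2\nabla_t^\top(u_t-\theta)-\|u_t-\theta\|^2\\
&=(t-1)\|u_t-\theta\|^2-t\|u_{t+1}-\theta\|^2+\|\nabla_t\|^2/t .
\end{align*}
Sum over $t\leq T$, and use $\sum_{t\leq T}1/t\leq1+\ln T$.
\end{proof}

Taking $\theta=u^*$ gives both parts of \cite[Theorem 3.2]{SGTSVM}. Its first part has the additional error term $G_2(G_1+\|u^*\|)$. Its second part says that the error is eventually below any $\varepsilon>0$. That part was derived there from unconditional convergence, and it remains true without it.

\begin{cor}\label{Last}
With $G_2$ as in Lemma \ref{Bounded},

\noindent
(i) $f(u_T)\leq f(u^*)+\frac12G_2^2$ for every sampling sequence and every $T$;

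\noindent
(ii) if the sampling is by epochs, then $\|u_T-u^*\|$ and $f(u_T)-f(u^*)$ are $O(T^{-1/2})$.
\end{cor}

\begin{proof}
Let $\rho=\|u_T-u^*\|$. Lemma \ref{Bounded} and the convexity of $f-\frac12\|\cdot\|^2$ give
\begin{equation}\label{Gap}
f(u_T)-f(u^*)\leq G_2\rho-\tfrac12\rho^2\leq\tfrac12G_2^2,
\end{equation}
which is (i). For (ii), take $\bar u=u^*$ and choose $g_t$ as in the proof of Corollary \ref{Freq}. These vectors take finitely many values, and by \eqref{Opt} they sum to zero over each epoch. So $S_t$ and $r_t$ are bounded, and summing \eqref{Square} gives $\|Y_t\|^2=O(t)$. Thus $\rho=O(T^{-1/2})$, and the first inequality of \eqref{Gap} finishes the proof.
\end{proof}

Part (i) implies Corollaries 3.1 and 3.2 of \cite{SGTSVM}, since all their error terms are at least $G_2^2$.

\section{An Artificial Dataset}
The following example can be solved exactly. Take one positive sample $(1,0)^\top$ and two negative samples $(-1,\pm1)^\top$. A sampling sequence then has the form
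\[
z_t=(1,0,1)^\top,\qquad \hat z_t=(-1,\epsilon_t,1)^\top,\qquad \epsilon_t\in\{+1,-1\}.
\]
Let $u_1=0$, $c_1>0$ and $0<c_2<1/3$. This includes the setting $c_1=c_2=0.1$ used in the experiments of \cite{SGTSVM}. We claim that
\begin{equation}\label{Exact}
u_{t+1}=-\frac{c_2}{t}\sum_{i=1}^t\hat z_i=c_2(1,-\mu_t,-1)^\top,\qquad \mu_t=\frac1t\sum_{i=1}^t\epsilon_i .
\end{equation}
Indeed, if $u_t$ is zero or has this form, then $u_t^\top z_t=0$ and $1+u_t^\top\hat z_t\geq1-3c_2>0$. So \eqref{Iter} becomes $tu_{t+1}=(t-1)u_t-c_2\hat z_t$, and \eqref{Exact} follows by induction.

Now, for $k=0,1,2,\ldots$ in turn, choose $3^k$ plus signs followed by $3^k$ minus signs. Then $\mu_t>1/2$ at $t=2\cdot3^k-1$, while $\mu_t=0$ at $t=3^{k+1}-1$. Hence $u_t$ does not converge, and neither does the line $x_1-\mu_tx_2=1$ defined by $u_{t+1}$. This happens even though the two negative samples have been used equally often at infinitely many times.

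The example also locates the gap in \cite{SGTSVM}. That proof considers
\[
\sum_{i=N+1}^t\frac1iA_t\cdots A_{i+1}v_i,\qquad A_j=\frac{(j-1)I-c_1z_jz_j^\top}{j},\qquad v_i=-c_2s_i\hat z_i .
\]
It bounds the sum of the norms of the terms and infers convergence. But the terms depend on $t$, so these are not the partial sums of a series. Here the $i$th term is $v_i/t$, and the sum is bounded without having a limit.

\section{Conclusion}
The convergence of SGTSVM follows from the identity \eqref{Key} and the inequality \eqref{Square}. Although convergence can fail for some sampling sequences, this argument reaches every sequence for which it holds. It gives the TWSVM solution almost surely under independent uniform sampling, and on every run under sampling by epochs. The same criterion governs PEGASOS, so the two methods do not differ in their mode of convergence.

\end{document}
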